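# On the identifiability of causal models under hidden confounding from two rescaled environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden common causes make nonparametric causal discovery from a single distribution impossible. We prove that two auxiliary environments, which keep the mechanisms fixed and rescale the noise by unknown factors, reveal the causal order of a smooth invertible structural causal model of any size. The noise terms may be non-Gaussian and all mutually dependent, and no faithfulness condition or instrument is needed. If one auxiliary environment raises every noise level, then the graph, the mechanisms and the joint law of the noise are identified as well, and with them all counterfactuals. These results hold for almost every pair of rescalings, under a regularity condition met by a dense class of noise densities. One auxiliary environment is not enough. The proof replaces independence with a new signature of causality: the triangular transport maps between environments commute exactly in the causal orders.

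## 1 Introduction

Two variables may be dependent because one acts on the other or because they share an unobserved cause. A single distribution cannot separate these explanations. Once the noise terms of a structural causal model (SCM) may be dependent, every causal order fits the data, and so does the empty graph.

Without hidden causes, a few environments go a long way. Montagna (2026) identifies the graph of a nonlinear invertible SCM from two auxiliary environments that rescale independent Gaussian noise. Montagna and Locatello (2026) remove Gaussianity, under faithfulness and variability conditions. Both arguments rest on the factorization of the noise density. The first paper asks what survives under confounding and explains why its Hessian method cannot answer that question.

We keep the rescaling environments of Montagna (2026) and give up independence entirely. Every pair of variables may be confounded, including pairs joined by an edge. The main contribution is the following.

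> For every smooth invertible acyclic SCM with regular, possibly dependent noise, almost every pair of rescaled environments identifies the causal orders (Theorem 1). Under an exact sign condition on the rescalings, it identifies the whole SCM (Theorem 2).

In addition:

- We give an explicit population criterion for an order to be causal. It comes from a rigidity theorem for commuting diffeomorphisms (Lemma 1).
- We show that two auxiliary environments are necessary, that the sign condition is necessary, and that the regularity of the noise cannot be replaced by smoothness (Proposition 2).

**Main related works.** Besides the two papers above, the closest work is Xu et al. (2026), who allow rescaled dependent noise in *linear* SCMs. Klein and Vella (2010) use heteroskedastic errors with constant correlation in a linear system of two equations whose order is known. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify nonlinear confounded mechanisms by iterating quantile maps, given the order and an excluded instrument. Appendix B has further discussion.

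## 2 Preliminaries

### 2.1 Structural causal models and triangular maps

Consider an SCM on a directed acyclic graph $\mathcal G$,
$$X_i:=F_i(X_{\mathrm{PA}_i},S_i),\qquad i=1,\dots,d,$$
where $j\in\mathrm{PA}_i$ means that $F_i$ is not constant in $x_j$. The noise vector $S$ has a joint density $p$ that need not factorize. For instance, $S_i=\varphi_i(C,N_i)$ may combine a hidden vector $C$ of any dimension with private noise $N_i$. Solving the equations gives $X=f(S)$, where $f$ is the *mixing function*.

**Notational remarks.** We write $g_*p$ for a pushforward and $Dg$ for a Jacobian. For $\theta\in\mathbb R^d$, put $L_\theta=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_d})$ and $p_\theta=(L_\theta)_*p$. Products of maps denote composition. An order $\pi$ of the variables is *causal* if every edge points forward in it.

**Definition 1 (Triangular maps).** $\mathcal T_\pi$ is the group of $C^\infty$ diffeomorphisms $\phi$ of $\mathbb R^d$ such that $\partial_i\phi_i>0$, and $\partial_j\phi_i\equiv0$ whenever $j$ comes after $i$ in $\pi$.

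The next fact is the uniqueness of the Knothe–Rosenblatt transport (Bogachev et al., 2005).

**Proposition 1.** *Let $P$ have an almost everywhere positive density. If $K,K'\in\mathcal T_\pi$ and $K_*P=K'_*P$, then $K=K'$.*

Indeed, $K^{-1}K'$ preserves $P$. By induction along $\pi$, each of its components is an increasing map that preserves a conditional distribution with positive density, and so is the identity.

### 2.2 The invariance principle and identifiability

Let $P_\theta=f_*p_\theta$ be the law of $f(L_\theta S)$. We observe a base environment $P_0$ and two auxiliary environments $P_\theta$ and $P_\eta$. The vectors $\theta,\eta$ and the *centre* $f(0)$ are unknown.

> **Invariance under confounding.** The environments share the mechanisms and the dependence structure of the noise. Only the amplitude of each noise term changes.

Some invariance of the confounding is unavoidable. Take $X_1=S_1$ and $X_2=X_1+S_2$, with independent centred Gaussian noise of variances $\sigma_1^2,\sigma_2^2$. The edge-free model $X_1=C+N_1$, $X_2=bC+N_2$ has the same law when its independent Gaussian sources have variances
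$$\sigma_1^2/b,\qquad \sigma_1^2(1-1/b),\qquad \sigma_2^2-(b-1)\sigma_1^2 .$$
A single $b$ slightly above $1$ works for any finite set of environments. So if hidden causes are rescaled separately from private noise, no finite number of environments identifies the graph in general.

**Definition 2 (Identifiability).** An *alternative model* consists of a mixing function $\hat f\in\mathcal T_\pi$ for any order $\pi$, any density $\hat p$, and any vectors $\hat\theta,\hat\eta$, which together produce the same three distributions. The SCM is *identifiable* if every alternative has $\hat f=f\Lambda$ for some positive diagonal matrix $\Lambda$.

In that case $\hat p=(\Lambda^{-1})_*p$, so the two models differ only in the units of the noise. They have the same graph and the same interventional and counterfactual distributions.

> **Problem definition.** How many rescaled environments are needed to identify a confounded nonlinear SCM?

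## 3 Theory

**Assumption 1 (Invertibility).** Each $F_i$ is $C^\infty$, satisfies $\partial F_i/\partial s_i>0$, and maps $\mathbb R$ onto $\mathbb R$ as a function of $s_i$.

**Assumption 2 (Regular noise).** The density $p$ is positive and continuous off the coordinate hyperplanes. The Hellinger affinity $\rho(\theta)=\int\sqrt{p\,p_\theta}$ is real-analytic near $\theta=0$.

**Discussion of the assumptions.** Under Assumption 1, $j\to i$ is an edge exactly when $j\ne i$ and $\partial_j(f^{-1})_i\not\equiv0$. Hence $\pi$ is causal exactly when $f\in\mathcal T_\pi$. Conversely, every element of $\mathcal T_\pi$ is the mixing function of such an SCM.

Assumption 2 places no restriction on which variables are confounded. It holds for Gaussians with any nonsingular covariance and for Laplace noise. It also holds for all finite mixtures of multivariate Student densities, which are dense among all densities (Appendix D). It is imposed only on the true model.

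### 3.1 Identifiability from commuting transport maps

Say that an order $\pi$ *passes* at $(\theta,\eta)$ if there are $K_\theta,K_\eta\in\mathcal T_\pi$ with
$$(K_\theta)_*P_0=P_\theta,\qquad (K_\eta)_*P_0=P_\eta,\qquad K_\theta K_\eta=K_\eta K_\theta. \tag{1}$$
These maps must be the Knothe–Rosenblatt transports, which are computed from the conditional quantiles of the observed distributions.

A causal order always passes: we can take $K_\theta=fL_\theta f^{-1}$, and diagonal matrices commute. The difficulty is the converse, because the transports in a wrong order depend on $f$ and $p$ in a nonlocal way. The following lemma avoids computing them.

**Lemma 1 (Rigidity of commuting transports).** *Let Assumption 2 hold. Let $\mathcal K$ be a group of $C^\infty$ diffeomorphisms of $\mathbb R^d$ such that $Dg(0)$ has positive eigenvalues whenever $g\in\mathcal K$ fixes $0$. Let $B\subset\mathbb R^d\times\mathbb R^d$ be measurable, of positive measure. To every vector $\theta$ occurring in a pair of $B$, attach a map $k_\theta\in\mathcal K$ with $(k_\theta)_*p=p_\theta$. If $k_\theta k_\eta=k_\eta k_\theta$ for all $(\theta,\eta)\in B$, then $k_\eta=L_\eta$ for all $\eta$ in a set that is not Lebesgue-null.*

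*Proof sketch (full proof in Appendix C.2).* Suppose $g$ commutes with $k_\eta$. Then $g$ moves $p_\eta$ by the same Hellinger distance as it moves $p$. If this holds for a non-null set of $\eta$, analyticity extends it to all $\eta$. Letting $p_\eta$ collapse to a point shows that $g(0)=0$ and that $Dg(0)$ is diagonal.

These derivatives vary enough that some product of the $k_\theta$ is a non-resonant local contraction. Its linearizing coordinates also linearize the maps $k_\eta$ that commute with it. They therefore exhibit $\{p_\eta\}$ as a scale family in a second way. The Fisher metric of a scale family is Euclidean, and this forces the two coordinate systems to agree. ∎

**Theorem 1 (Commutation characterizes causal orders).** *Let Assumptions 1 and 2 hold. For Lebesgue-almost every $(\theta,\eta)$, an order passes if and only if it is causal.*

The data therefore determine all ancestral relations of $\mathcal G$, since $j$ is an ancestor of $i$ exactly when it precedes $i$ in every causal order.

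**Theorem 2 (Identifiability of the model).** *Let Assumptions 1 and 2 hold. For almost every $(\theta,\eta)$, every alternative model has the following properties.*

1. *It has $\hat\theta=\theta$ and $\hat\eta=\eta$, and each of its causal orders is causal for the true model. For some positive diagonal $\Lambda$, the maps $\hat f$ and $f\Lambda$ have the same Taylor series at $0$.*
2. *If some linear combination of $\theta$ and $\eta$ has all entries positive, then $\hat f=f\Lambda$. Thus the SCM is identifiable.*
3. *If $f$ and $\hat f$ are real-analytic, then $\hat f=f\Lambda$ with no sign condition.*

*Proof sketch (full proofs in Appendices C.3 and C.4).* If $\pi$ passes on a set of positive measure, apply Lemma 1 to $k_\theta=f^{-1}K_\theta f$. It follows that $fL_\eta f^{-1}\in\mathcal T_\pi$ for every $\eta$, and hence that $f\in\mathcal T_\pi$. This is Theorem 1.

An alternative model therefore shares a causal order with the truth. By Proposition 1, the indeterminacy $\hat f^{-1}f$ commutes with $L_\theta$ and $L_\eta$. A smooth map that commutes with a generic diagonal contraction is itself linear and diagonal. ∎

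**The sign condition.** The condition in part 2 holds whenever one of the three environments is noisier than another at every node. Without it, part 1 still identifies the support of $Df^{-1}$ at the centre. That support is the graph under the Jacobian faithfulness assumed by Montagna (2026), and this conclusion needs only $C^1$ mechanisms (Appendix C.5).

**The role of genericity.** Only the rescalings are generic. The theorems cover every model satisfying the assumptions, including those in which an edge and a confounder cancel exactly in $P_0$. If the rescalings are drawn from any density, the conclusions hold with probability one.

## 4 An example and the limits of the theory

**Two Gaussian variables.** Let $X_1=S_1$ and $X_2=aX_1+S_2$, where $a\neq0$ and $S$ is centred Gaussian with correlation $r$. Write $\sigma_1,\sigma_2$ for the noise standard deviations in a given environment. Encode the covariance $\Sigma$ of that environment by the complex number
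$$z=\frac{\Sigma_{12}+\mathrm i\sqrt{\det\Sigma}}{\Sigma_{11}}=a+\frac{\sigma_2}{\sigma_1}\left(r+\mathrm i\sqrt{1-r^2}\right).$$
The transports in the order $(1,2)$ commute exactly when the three points $z$ are collinear. Here they are, and their line meets the real axis at the causal effect $a$.

Reversing the order replaces $z$ by $z/|z|^2$, which turns this line into a circle. So the wrong order fails whenever the three ratios $\sigma_2/\sigma_1$ are distinct. Two points are always collinear, which suggests the first statement below.

**Proposition 2 (Sharpness).**

1. *Consider any linear SCM with centred nondegenerate Gaussian noise. For almost every $\theta$, every order is causal for some linear Gaussian model that produces the same $P_0$ and $P_\theta$.*
2. *If no linear combination of $\theta$ and $\eta$ has all entries positive, then no SCM satisfying Assumption 1 is identifiable in the sense of Definition 2.*
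3. *There is a model $X_1\to X_2$, satisfying Assumption 1 and with a positive $C^\infty$ noise density, that has an alternative in the reverse order for all $(\theta,\eta)$ near $0$.*

The proof is in Appendix C.6.

## 5 Conclusion

Under noise rescalings, nonlinear causal discovery from a constant number of environments does not require causal sufficiency. Two auxiliary environments suffice in every dimension, and one does not. Under the sign condition, the same data determine all causal effects and counterfactuals. Turning criterion (1) into an efficient estimator, and allowing general monotone changes of each noise term, remain open.

## A Limitations

The results concern population distributions. We report no experiments, and a direct use of (1) examines all $d!$ orders. The exceptional null set may depend on the model and is not described explicitly, whereas Montagna (2026) gives explicit conditions in the independent Gaussian case. Hidden causes must enter each mechanism through its scalar noise term, and an environment must rescale that term as a whole.

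## B Related works

**Multiple environments.** Like the two papers of Montagna discussed above, Jalaldoust et al. (2025) study invertible mechanisms with independent noise. They and Montagna and Locatello (2026) allow more general changes of the noise than we do.

Confounded linear systems are treated by Rigobon (2003), Klein and Vella (2010), Rothenhäusler et al. (2015) and Tian and Zhi (2026). One setting of Xu et al. (2026) is the linear case of our model, under a rank condition on all degree-four monomials of the scale factors. We know of no earlier result that recovers an unknown order and nonseparable nonlinear mechanisms from a bounded number of rescalings of dependent noise.

**Transport and dynamics.** Triangular transports appear in identifiability theory in Xi and Bloem-Reddy (2023), and in causal discovery in Akbari et al. (2023). Recovering a mechanism by iterating a transport towards a fixed point is the idea of Torgovitsky (2015) and D'Haultfœuille and Février (2015), extended by Gunsilius (2018). Ahuja et al. (2022) describe indeterminacies as maps that commute with known latent dynamics. Our passage from a known order to the mechanisms is in the spirit of these works. Lemma 5 is classical (see Kopell, 1970). The commutation criterion and Lemma 1 are, to our knowledge, new.

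## C Proofs of the theoretical results

A set is *non-null* if it has positive Lebesgue outer measure. We use the *identity principle*: a real-analytic function on a connected open set that vanishes on a non-null set vanishes identically. By Steinhaus's theorem, a non-null subgroup of $\mathbb R^d$ is dense.

For a $C^1$ diffeomorphism $g$ between open sets of full measure, define
$$U_g\psi=(\psi\circ g^{-1})\,|\det Dg^{-1}|^{1/2}.$$
This operator is unitary on $L^2(\mathbb R^d)$. It satisfies $U_{gg'}=U_gU_{g'}$ and $U_g\sqrt p=\sqrt{g_*p}$. Put $\xi_\theta=\sqrt{p_\theta}$ and
$$\mathcal A(g)=\langle U_g\xi_0,\xi_0\rangle=\int\sqrt{p(s)\,p(g(s))\,|\det Dg(s)|}\;ds .$$
Then $\mathcal A(L_\theta)=\rho(\theta)$ and $\langle\xi_\theta,\xi_\eta\rangle=\rho(\theta-\eta)$. Assumption 2 is in force in C.1–C.5, so $\mathcal A(g)>0$.

### C.1 Preliminary results

**Lemma 2.** *For any density whose affinity $\rho$ is analytic near $0$, the map $\theta\mapsto\xi_\theta\in L^2$ is real-analytic on $\mathbb R^d$. Moreover, $\Gamma=-D^2\rho(0)$ is positive definite, $\rho$ tends to $0$ at infinity, and there are $c,C>0$ with*
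$$c\min(|\theta|^2,1)\le1-\rho(\theta)\le C\min(|\theta|^2,1). \tag{2}$$

*Proof.* Substitute $s_i=\pm e^{t_i}$ on each orthant. With the Jacobian factor, this identifies $L^2(\mathbb R^d)$ unitarily with $L^2(\mathbb R^d;\mathbb R^{2^d})$ and turns $U_{L_\theta}$ into translation by $\theta$. Let $\Xi$ be the unitary Fourier transform of the image of $\xi_0$. Then $\xi_\theta$ corresponds to $e^{-\mathrm i\theta\cdot\omega}\Xi(\omega)$, and
$$\rho(\theta)=\int e^{-\mathrm i\theta\cdot\omega}|\Xi(\omega)|^2\,d\omega .$$
So $\rho$ is the characteristic function of a probability density.

A law on $\mathbb R$ whose characteristic function is analytic near $0$ has a finite exponential moment (Lukacs, 1970, Chapter 7). Applying this to each coordinate and using Hölder's inequality gives $\int e^{2\delta|\omega|}|\Xi|^2<\infty$ for some $\delta>0$. Hence $\theta\mapsto e^{-\mathrm i\theta\cdot\omega}\Xi$ is holomorphic into $L^2$ for $|\operatorname{Im}\theta|<\delta$.

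Since $|\Xi|^2$ is a density, $\Gamma=\int\omega\omega^\top|\Xi|^2$ is positive definite and $\rho(\theta)<1$ for $\theta\ne0$. The Riemann–Lebesgue lemma gives $\rho\to0$ at infinity. As $\rho$ is even, (2) follows. ∎

**Lemma 3.** *Let $g$ be a $C^1$ diffeomorphism of $\mathbb R^d$ such that $\langle U_g\xi_\zeta,\xi_\zeta\rangle$ does not depend on $\zeta$. Then $g(0)=0$, the matrix $Dg(0)$ is diagonal, and $\mathcal A(g)=\mathcal A(Dg(0))$.*

*Proof.* We use two facts about sequences of diffeomorphisms.

(a) If $|g_n(s)|\to\infty$ for almost every $s$, then $\mathcal A(g_n)\to0$. Indeed, Cauchy–Schwarz inside and outside the ball of radius $R$ gives
$$\mathcal A(g_n)\le\Pr(|g_n(S)|\le R)^{1/2}+\Pr(|S|>R)^{1/2}.$$

(b) If $g_n(s)\to Ts$ and $Dg_n(s)\to T$ pointwise, with $T$ an invertible matrix, then $\mathcal A(g_n)\to\mathcal A(T)$. Indeed, the densities $(p\circ g_n)|\det Dg_n|$ converge almost everywhere to the density $(p\circ T)|\det T|$. By Scheffé's lemma they converge in $L^1$, so their square roots converge in $L^2$.

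The hypothesis says that $\mathcal A(L_{-\zeta}gL_\zeta)=\mathcal A(g)>0$ for all $\zeta$. For $\zeta=w-t(1,\dots,1)$ we have
$$L_{-\zeta}gL_\zeta(s)=e^tL_{-w}\,g(e^{-t}L_ws).$$
Let $t\to\infty$. Fact (a) forces $g(0)=0$. With $T=Dg(0)$, fact (b) then gives $\mathcal A(L_{-w}TL_w)=\mathcal A(g)$ for every $w$.

Suppose $T_{ij}\ne0$ for some $i\ne j$, and take $w=te_j$. The $i$th coordinate of $L_{-w}TL_ws$ is $e^tT_{ij}s_j+O(1)$, which contradicts (a). So $T$ is diagonal. ∎

**Lemma 4.** *Let $E$ be non-null, and let $b:E\to\mathbb R^d$ satisfy*
$$\rho(b(\eta)-b(\eta'))=\rho(\eta-\eta')\qquad(\eta,\eta'\in E).$$
*Then $b(E)$ is non-null, and $b$ agrees with an invertible affine map on a non-null subset of $E$.*

*Proof.* By (2), $b$ is injective, and both $b$ and $b^{-1}$ are locally Lipschitz. Hence $b(E)$ is non-null.

Choose $\eta_0\in E$ all of whose neighbourhoods meet $E$ in a non-null set. The vectors $\nabla\rho(b(\eta_0)-b(\eta))$, for $\eta\in E$, span $\mathbb R^d$. Otherwise some directional derivative of $\rho$ would vanish on a non-null set, hence everywhere, contradicting $\Gamma\succ0$. Choose $\eta_1,\dots,\eta_d\in E$ for which these gradients form a basis.

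The map $\Phi(z)=(\rho(z-b(\eta_j)))_{j=1}^d$ is an analytic local diffeomorphism at $b(\eta_0)$. So for a small ball $V$ about $\eta_0$, the map $b$ agrees on $E\cap V$ with the analytic map
$$\tilde b(\eta)=\Phi^{-1}\big((\rho(\eta-\eta_j))_{j=1}^d\big).$$
The identity principle, applied to one variable at a time, gives $\rho(\tilde b(\eta)-\tilde b(\eta'))=\rho(\eta-\eta')$ on $V\times V$. Differentiating once in each variable at $\eta'=\eta$ yields $D\tilde b^\top\Gamma D\tilde b=\Gamma$. Thus $\tilde b$ is a local isometry of a Euclidean metric, so it is affine and invertible. ∎

**Lemma 5.** *Let the entries of $v$ be linearly independent over $\mathbb Q$, and let $\phi:\mathbb R^d\to\mathbb R^d$ be $C^\infty$ with $\phi L_v=L_v\phi$. Then the Taylor series of $\phi$ at $0$ is linear and diagonal. If all $v_i<0$, then $\phi$ itself is linear and diagonal.*

*Proof.* For every multi-index $\alpha$ and every $n\ge1$,
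$$\partial^\alpha\phi_i(s)=e^{n(\alpha\cdot v-v_i)}(\partial^\alpha\phi_i)(L_{nv}s).$$
At $s=0$, this gives $\partial^\alpha\phi_i(0)=0$ unless $\alpha=e_i$. If all entries of $v$ are negative and $|\alpha|$ is large, the right side tends to $0$ for every $s$. So $\phi$ is a polynomial and equals its Taylor series. ∎

We also use the following published theorem.

**Sternberg's theorem (1957).** *Let $g$ be a $C^\infty$ local diffeomorphism with $g(0)=0$ and $Dg(0)=L_v$. Suppose all $v_i<0$, and $v_i\ne\alpha\cdot v$ for all $i$ and all multi-indices with $|\alpha|\ge2$. Then there is a $C^\infty$ local diffeomorphism $H$ with $H(0)=0$, $DH(0)=I$ and $Hg=L_vH$ near $0$.*

Suppose that $g$ is also a diffeomorphism of $\mathbb R^d$. Then the formula $H=L_v^{-n}Hg^n$, for large $n$, extends $H$ to a diffeomorphism from the open basin $W=\{s:g^n(s)\to0\}$ onto $\mathbb R^d$. The identity $Hg=L_vH$ holds on all of $W$.

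### C.2 Proof of Lemma 1

**Step 1: a commuting map fixes the origin.** Suppose $g\in\mathcal K$ commutes with $k_\zeta$ for all $\zeta$ in a non-null set. For those $\zeta$,
$$\langle U_g\xi_\zeta,\xi_\zeta\rangle=\langle U_gU_{k_\zeta}\xi_0,U_{k_\zeta}\xi_0\rangle=\mathcal A(g).$$
By Lemma 2 and the identity principle, the two outer terms are equal for all $\zeta$. Lemma 3 and the hypothesis on $\mathcal K$ give a vector $a(g)$ with
$$g(0)=0,\qquad Dg(0)=L_{a(g)},\qquad\mathcal A(g)=\rho(a(g)). \tag{3}$$
Write $a_\theta=a(k_\theta)$ whenever this applies.

We may take $B$ to be Borel. Remove from $B$ the pairs $(\theta,\eta)$ for which $\{\theta':(\theta',\eta)\in B\}$ is null. By Fubini's theorem, this removes a null set. Now (3) applies to $k_\eta$ for every remaining pair.

**Step 2: the derivatives fill a non-null set.** Let $B_\theta=\{\eta:(\theta,\eta)\in B\}$. This section has positive measure for a non-null set of $\theta$. For each such $\theta$, the Lebesgue density theorem gives a ball $Q$, with rational centre and radius, such that $|Q\setminus B_\theta|<|Q|/(d+1)$.

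There are countably many such balls, so one ball works for all $\theta$ in a non-null set $\Theta$. Any $d+1$ or fewer sections $B_\theta$ with $\theta\in\Theta$ then intersect in positive measure.

For $\theta,\theta'\in\Theta$, we can therefore apply (3) to $k_\theta$, to $k_{\theta'}$ and to $k_{\theta'}^{-1}k_\theta$. This gives
$$\rho(a_\theta-a_{\theta'})=\mathcal A(k_{\theta'}^{-1}k_\theta)=\langle\xi_\theta,\xi_{\theta'}\rangle=\rho(\theta-\theta'). \tag{4}$$
By Lemma 4, $\{a_\theta:\theta\in\Theta\}$ is non-null.

**Step 3: a common linearization.** Choose $\theta^1,\dots,\theta^d\in\Theta$ so that the vectors $a_{\theta^j}$ form a basis and their $d^2$ entries are linearly independent over $\mathbb Q$. This is possible because each successive vector need only avoid countably many affine hyperplanes.

The lattice generated by this basis contains a vector $v=\sum_jn_ja_{\theta^j}$ with all entries negative. These entries are linearly independent over $\mathbb Q$. Put
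$$g=k_{\theta^1}^{n_1}\cdots k_{\theta^d}^{n_d},\qquad E=B_{\theta^1}\cap\dots\cap B_{\theta^d}.$$
Then $E$ has positive measure, $g(0)=0$ and $Dg(0)=L_v$. Let $H:W\to\mathbb R^d$ be the Sternberg linearization of $g$ on its basin.

For $\eta\in E$, the map $k_\eta$ fixes $0$ and commutes with $g$, so $k_\eta(W)=W$. The map $Hk_\eta H^{-1}$ commutes with $L_v$. By Lemma 5,
$$Hk_\eta H^{-1}=L_{a_\eta}\qquad(\eta\in E). \tag{5}$$

The invariance of $W$ also gives $\int_Wp_\eta=\int_Wp$ for $\eta\in E$. The left side equals $\langle\mathbf 1_W\xi_\eta,\xi_\eta\rangle$, which is analytic in $\eta$, so it is constant on $\mathbb R^d$. It tends to $1$ as all $\eta_i\to-\infty$, because $W$ is a neighbourhood of $0$. Thus $W$ has full measure and is dense.

**Step 4: a second scale family.** Let $q=H_*p$ and $q_z=(L_z)_*q$, and let $\rho_q(z)=\int\sqrt{q\,q_z}$. By (5), the maps $k_\eta$ with $\eta\in E$ commute with one another on $W$, hence everywhere. So (3) applies to every element $k$ of the group they generate. For such $k$ we have $HkH^{-1}=L_{a(k)}$, and therefore
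$$\rho_q(a(k))=\mathcal A(k)=\rho(a(k)). \tag{6}$$

The computation (4) now also holds for pairs in $E$. By Lemma 4, $a_\eta=M\eta+z_0$ on a non-null set $E'\subset E$, with $M$ invertible. In particular, the vectors $a(k)$ form a non-null subgroup of $\mathbb R^d$, which is dense. By (6) and continuity, $\rho_q=\rho$. Hence Lemma 2 applies to $q$.

For $\eta\in E'$, equation (5) gives $U_H\xi_\eta=\sqrt{q_{M\eta+z_0}}$. Both sides are analytic in $\eta$, so they agree for all $\eta$. At $\eta=0$ we get $q=q_{z_0}$, so $z_0=0$ by (2). We have shown that
$$H_*p_\eta=q_{M\eta}\qquad\text{for all }\eta\in\mathbb R^d. \tag{7}$$

**Step 5: the two coordinate systems agree.** For $w\in\mathbb R^d$, define $c_w=L_{-w}H^{-1}L_{Mw}H$ on $W$. By (7), $c_w$ preserves every $p_\eta$. So
$$p_\eta(c_w(s))\,|\det Dc_w(s)|=p_\eta(s). \tag{8}$$
By continuity, (8) holds for all $\eta$ at every $s\in W$ such that neither $s$ nor $c_w(s)$ has a zero coordinate.

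Fix $s\in W$ in an open orthant $O$. For small $w$, the point $c_w(s)$ also lies in $O$, say $c_w(s)=L_zs$. As $\eta$ varies, $y=L_{-\eta}s$ ranges over $O$. Equation (8) therefore says that $p(L_zy)/p(y)$ is constant on $O$.

So $p_{-z}$ is proportional to $p$ on $O$. The two densities give $O$ the same mass, so they are equal there. Iterating gives $\rho(-nz)\ge\int_Op>0$ for all $n\ge1$. Since $\rho$ vanishes at infinity, $z=0$.

Thus $H(L_ws)=L_{Mw}H(s)$ for small $w$. Differentiating at $w=0$ gives
$$s_j\,\partial_jH_i(s)=M_{ij}H_i(s),$$
and this extends to all of $W$ by continuity. Comparing linear terms at $0$, where $DH=I$, shows that $M=I$.

It follows that $\partial_jH_i=0$ for $j\neq i$. Differentiating $s_i\partial_iH_i=H_i$ gives $\partial_i^2H_i=0$. The set $W$ is connected, being diffeomorphic to $\mathbb R^d$. So $H$ is affine, and hence is the identity. By (5) and the density of $W$, we conclude that $k_\eta=L_\eta$ for all $\eta\in E'$. ∎

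### C.3 Proof of Theorem 1

Causal orders always pass. Let $B_\pi$ be the set of pairs at which $\pi$ passes. There are finitely many orders, so it suffices to show that $\pi$ is causal whenever $B_\pi$ is non-null.

We first check measurability. Consider the tuples $(\theta,\eta,K_\theta,K_\theta^{-1},K_\eta,K_\eta^{-1})$ that satisfy (1) with $K_\theta,K_\eta\in\mathcal T_\pi$. They form a closed subset of the Polish space $\mathbb R^{2d}\times C^\infty(\mathbb R^d,\mathbb R^d)^4$. Here we use that, for a triangular diffeomorphism, $\partial_i\phi_i>0$ is equivalent to $\partial_i\phi_i\ge0$. The projection $B_\pi$ is therefore a Suslin set, and so is Lebesgue measurable (Kechris, 1995, Theorem 21.10).

Suppose $B_\pi$ has positive measure. By Proposition 1, the map $K_\theta$ in (1) depends only on $\theta$. Apply Lemma 1 with $\mathcal K=f^{-1}\mathcal T_\pi f$ and $k_\theta=f^{-1}K_\theta f$. The eigenvalue hypothesis holds because, at a fixed point, the derivative of an element of $\mathcal K$ is similar to a triangular matrix with positive diagonal.

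The lemma shows that the closed subgroup $\{\eta:fL_\eta f^{-1}\in\mathcal T_\pi\}$ is non-null. It is therefore all of $\mathbb R^d$.

Let $J=Df(0)$, whose diagonal entries are positive. Choose $\eta$ with distinct entries. The matrix $JL_\eta J^{-1}$ is $\pi$-triangular. So are its spectral projectors $Je_ie_i^\top J^{-1}$, since they are polynomials in it. The $(i,j)$ entry of the $i$th projector is $J_{ii}(J^{-1})_{ij}$. Hence $J^{-1}$ is $\pi$-triangular.

Finally, for every $t>0$ the map $x\mapsto f(tf^{-1}(x))$ lies in $\mathcal T_\pi$, and
$$f^{-1}(x)=J^{-1}\lim_{t\downarrow0}\frac{f(tf^{-1}(x))-f(0)}{t}.$$
So $(f^{-1})_i$ does not depend on any variable after $i$ in $\pi$. The order $\pi$ is causal. ∎

### C.4 Proof of Theorem 2

Exclude the null set of Theorem 1. Exclude also the null set on which the $2d$ entries of $(\theta,\eta)$ are linearly dependent over $\mathbb Q$.

Take an alternative model and any order $\pi$ with $\hat f\in\mathcal T_\pi$. The maps $\hat fL_{\hat\theta}\hat f^{-1}$ and $\hat fL_{\hat\eta}\hat f^{-1}$ satisfy (1). By Theorem 1, $\pi$ is causal for the true model, so $h=\hat f^{-1}f\in\mathcal T_\pi$.

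Proposition 1 gives $fL_\theta f^{-1}=\hat fL_{\hat\theta}\hat f^{-1}$, that is, $hL_\theta=L_{\hat\theta}h$. Differentiate at $0$ and compare diagonal entries. Since $\partial_ih_i>0$, we obtain $\hat\theta=\theta$. Likewise $\hat\eta=\eta$.

Thus $h$ commutes with $L_\theta$ and $L_\eta$. By Lemma 5, its Taylor series at $0$ is a positive diagonal linear map, which we call $\Lambda^{-1}$. Since $\hat f=fh^{-1}$, parts 1 and 3 follow.

Under the sign condition there are integers $m,n$ such that $v=m\theta+n\eta$ has negative entries. These entries are linearly independent over $\mathbb Q$, and $h$ commutes with $L_v$. Lemma 5 gives $h=\Lambda^{-1}$, which is part 2. ∎

### C.5 Once-differentiable mechanisms

Replace $C^\infty$ by $C^1$ in Assumption 1 and Definition 1. Suppose the model is faithful at the centre: $(J^{-1})_{ij}\ne0$ for every edge $j\to i$.

Steps 1 and 2 of C.2 use only first derivatives. So if $B_\pi$ has positive measure, some $a_\theta$ has distinct entries, and $DK_\theta(f(0))=JL_{a_\theta}J^{-1}$ is $\pi$-triangular. The projector argument of C.3 shows that $J^{-1}$ is $\pi$-triangular. By faithfulness, $\pi$ is causal.

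As in C.4, for almost every $(\theta,\eta)$ the indeterminacy $h$ commutes with $L_\theta$. Hence $h(0)=0$ and $Dh(0)$ is diagonal. Every alternative therefore has the same centre and the same inverse-Jacobian support there.

### C.6 Proof of Proposition 2

**Part 1.** Relabel the variables so that $\pi$ is the natural order. Write $f(s)=As$, and let $C$ be the covariance of $S$. Let $R_\theta$ be the Cholesky factor of $AL_\theta CL_\theta A^\top$. The lower triangular matrix $K=R_\theta R_0^{-1}$ transports $P_0$ to $P_\theta$.

If the diagonal entries of $K$ are distinct, then $K=\hat AL_{\hat\theta}\hat A^{-1}$ with $\hat A$ unit lower triangular. The model $\hat f=\hat A$, $\hat p=(\hat A^{-1})_*P_0$ is then the required one. These diagonal entries are analytic in $\theta$, so it suffices to find one $\theta$ at which they are distinct.

Gaussian elimination, subtracting only earlier rows from later ones, gives $A=TG$. Here $T$ is lower triangular, and the first nonzero entry of row $i$ of $G$ is a $1$ in column $\tau(i)$, for some permutation $\tau$. Take $\theta=-t(1,2,\dots,d)$. As $t\to\infty$,
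$$GL_\theta=\operatorname{diag}(e^{-t\tau(i)})\,(\Pi+o(1)),$$
where $\Pi$ is a permutation matrix. By continuity of the Cholesky factorization at $\Pi C\Pi^\top$, we get $K_{ii}=e^{-t\tau(i)}(c_i+o(1))$ with $c_i>0$. These numbers are distinct for large $t$.

**Part 2.** By Gordan's theorem of the alternative, there is a nonzero $\alpha\in[0,\infty)^d$ orthogonal to $\theta$ and $\eta$. The function $m(s)=\prod_i|s_i|^{\alpha_i}$ is invariant under $L_\theta$ and $L_\eta$.

Let $\psi\not\equiv0$ be smooth and supported in $[1,2]$. Then $\psi\circ m$ is smooth, because it vanishes near the zeros of $m$. Let $\ell$ be last in a causal order $\pi$, and put
$$h(s)=s+\varepsilon\,\psi(m(s))\,s_\ell\,e_\ell .$$
For small $\varepsilon>0$,
$$\partial_\ell h_\ell=1+\varepsilon\psi(m)+\varepsilon\alpha_\ell\,m\,\psi'(m)\in[1/2,3/2],$$
so $h\in\mathcal T_\pi$. The map $h$ is nonlinear and commutes with both rescalings. Hence $(fh^{-1},h_*p,\theta,\eta)$ is an alternative model whose mixing function is not of the form $f\Lambda$.

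**Part 3.** Let $p$ be a positive smooth density on $\mathbb R^2$ that is constant on $[-2,2]^2$. Let $h$ rotate $s$ about $0$ by the angle $\varepsilon\psi(|s|^2)$, with $\psi$ as above. This map preserves area and is the identity outside the disc of radius $\sqrt2$. So it preserves $p_\theta$ for all small $\theta$. Define
$$f(s)=(s_1,h_2(s)),\qquad\hat f(y)=((h^{-1})_1(y),y_2).$$
For small $\varepsilon>0$, these maps lie in $\mathcal T_{(1,2)}$ and $\mathcal T_{(2,1)}$ respectively. The first has the edge $1\to2$, since $h_2(s)=s_2$ for large $|s_1|$ but not everywhere. Since $\hat fh=f$, we have $\hat f_*p_\theta=f_*p_\theta$ for all small $\theta$. ∎

## D Noise densities that satisfy Assumption 2

The following condition is sufficient for the analyticity of $\rho$. There are $\delta>0$ and an integrable $G$ such that, for almost every $s$, the function $\theta\mapsto p(L_\theta s)$ extends holomorphically to $\{\max_i|\theta_i|<\delta\}$, has no zeros there, and has modulus at most $G(s)$. Indeed, the function then has a holomorphic square root, and
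$$\rho(\theta)=e^{\sum_i\theta_i/2}\int\sqrt{p(L_\theta s)}\,\sqrt{p(s)}\,ds$$
is holomorphic by dominated convergence. We verify the condition for three families.

**Gaussian and exponential-polynomial densities.** Let $p\propto e^{-V}$, where $V$ is a polynomial of degree $2k$ whose leading form is positive away from $0$. Then $|V(L_\theta s)-V(s)|\le C\delta(1+|s|^{2k})$. For small $\delta$, this gives $\operatorname{Re}V(L_\theta s)\ge c|s|^{2k}-C'$.

**Student mixtures.** A multivariate Student density is proportional to $Q^{-\nu}$, where $Q$ is a quadratic polynomial with $Q(s)\ge c(1+|s|^2)$. Hence $|Q(L_\theta s)/Q(s)-1|\le C\delta$. For small $\delta$, it follows that $|p(L_\theta s)-p(s)|\le p(s)/2$. This inequality passes to finite mixtures and implies the condition. Such mixtures approximate every density in total variation, by convolution with a narrow Student kernel followed by discretization.

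**Laplace and two-sided Gamma densities.** Let $p\propto r(s)\prod_i|s_i|^{\beta_i-1}e^{-|s_i|}$ with $\beta_i>0$, where $r$ is either constant or a finite Student mixture. For real $\theta_i$ we have $|e^{\theta_i}s_i|=e^{\theta_i}|s_i|$, which provides the holomorphic extension. For small $\delta$ the extension has no zeros and is bounded by $C\prod_i|s_i|^{\beta_i-1}e^{-|s_i|/2}$.
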